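# The Price of Bandit Information for Lipschitz and Smooth Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification with $K$ labels and bandit feedback, against a family of stochastic classifiers that is Lipschitz in a $d$-dimensional parameter. The regret bound of Maillard and Munos for this problem is of order $\sqrt{KT}$. We show that the minimax regret against an adaptive opponent is of order $\sqrt T+\min\{(KT)^{d/(2d+1)},T^{d/(d+1)}\}$, with no logarithmic factor, and we give an algorithm that attains it. Against an oblivious opponent the exponent $d/(2d+1)$ becomes $d/(2d+2)$, up to logarithmic factors. We also determine the adaptive rate for every smoothness $s>1$. In particular, when $s\ge d$, bandit feedback costs only a constant factor, however many labels there are.

## Introduction

Let $\Theta=[0,1]^d$ carry the $L_\infty$ norm, and let $\mathcal Y$ be a set of $K\ge2$ labels. The learner knows a family $\mathcal G=\{g_\theta,\theta\in\Theta\}$ of stochastic classifiers, where $g_\theta(y|x)$ is the probability of predicting $y$ on input $x$. Every map $\theta\mapsto g_\theta(y|x)$ is $\lambda$-Lipschitz, with $\lambda\ge2$.

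In round $t$ an opponent picks $(x_t,y_t)$ and shows $x_t$. The learner predicts a label $\hat y_t$ and observes only $Z_t=\mathbb I_{\{\hat y_t=y_t\}}$. Its **regret** is
$$\sup_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\big(g_\theta(y_t|x_t)-Z_t\big).$$
An *adaptive* opponent may use the past predictions, and an *oblivious* one may not. We write $V^{\rm ad}$ and $V^{\rm ob}$ for the corresponding minimax regrets, for the worst family $\mathcal G$.

This is the setting of Maillard and Munos [1, Section 2.3]. Their ALBC algorithm has regret $O(\sqrt{KdT\ln(\lambda T)})$, which is $\sqrt K$ times their full information bound. The Lipschitz assumption enters that bound only through the size of the family. We ask whether it also reduces the price of bandit information, and by exactly how much.

**Previous results.** ALBC is a continuous version of Exp4 [2]. McMahan and Streeter [3] replace $K$ by $\sum_y\sup_\theta g_\theta(y|x)$, and Eldowa et al. [4] refine this to a capacity. For Lipschitz families the former quantity is $O(K^{d/(d+1)})$, which gives regret $\tilde O(K^{d/(2d+2)}\sqrt T)$.

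The closest work is by Erez et al. [5]. For $N$ deterministic classifiers they prove that the minimax regret is $\tilde\Theta(\min\{N+\sqrt T,\sqrt{KT}\})$, using the combination of entropy and log-barrier from [6]. They leave structured infinite classes open. A bound of their form, applied to a grid of $\Theta$, would give $\tilde O(\min\{T^{d/(d+1)},\sqrt{KT}\})$.

Gaps between oblivious and adaptive opponents are known for mistake bounds [7]. The recent sharp results of [8] concern sample complexity rather than regret.

**Motivations:** When the labels are advertisements, $K$ can be far larger than the number of parameters being tuned. The dependence on $K$ then decides whether click feedback is enough for learning.

**What we do:** Define
$$\rho_s=\min\Big\{(\lambda KT)^{\frac d{2d+s}},\,(\lambda T)^{\frac d{d+s}}\Big\},\qquad \rho^{\rm ob}=\big(\lambda^2\,T\min\{K,T\}\big)^{\frac d{2d+2}}.$$
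We show that the price of bandit information is an additive term. It is $\rho_1$ against adaptive opponents (Section 1), $\rho^{\rm ob}$ against oblivious ones (Section 2), and $\rho_s$ for families of smoothness $s$ against adaptive opponents (Section 3).

For example, take $d=2$ and $K=\sqrt T$. ALBC guarantees $T^{3/4}$, and the improvements above give $T^{2/3}$. The true rates are $T^{3/5}$ (adaptive) and, up to logarithms, $T^{1/2}$ (oblivious).

The letters $c,C$ denote positive constants that may change between lines. They are universal in the Lipschitz case and depend on $(d,s)$ in the smooth case.

## 1 Adaptive opponents

### 1.1 The MBC algorithm

We state our Multiscale Bandit Classifier in a general form, which Section 2 reuses. Let $I$ be a finite set with $|I|\ge2$. Let $\mathcal P_0,\dots,\mathcal P_L$ be partitions of $I$ into $N_0,\dots,N_L$ cells, the last one into singletons. Cells of different levels are treated as distinct, and $\sum_A$ runs over all levels. Level $k$ has parameters $\epsilon_k,\beta_k>0$, with $\sum_k\epsilon_k\le4$.

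Let $H(z)=(1+z)\ln(1+z)-z\ln z$ be the Bose–Einstein entropy, which is increasing and concave. Set
$$\mathcal E=\sum_k\epsilon_k\ln N_k,\qquad \mathcal B=\sum_kN_kH(\beta_k/N_k),\qquad \eta=\sqrt{\mathcal E/(24T)}.$$
For a distribution $p$ on $I$, define
$$\Psi(p)=\sum_k\sum_{A\in\mathcal P_k}\psi_k(p(A)),\qquad \psi_k(z)=\frac{\epsilon_k}\eta z\ln z-24H(\beta_kz).$$

> For each round $t=1,\dots,T$:
>
> 1. Let $p_t$ maximize $\sum_{t'<t}\sum_Av_{t'}(A)p(A)-\Psi(p)$.
> 2. After seeing $x_t$, form advice $h_t(A,y)$ and a distribution $q_t$ on $\mathcal Y$ satisfying A1 below. Predict $\hat y_t\sim q_t$.
> 3. For $A\in\mathcal P_k$, set $\omega_t(A)=3\beta_k/(1+\beta_kp_t(A))$ and
> $$v_t(A)=\frac{Z_t\,h_t(A,\hat y_t)}{q_t(\hat y_t)+1/T}+\min\Big\{\epsilon_k,\frac{\omega_t(A)}T\Big\}.$$

**Fig. 1.** The MBC algorithm.

**Assumption A1** Let $a_t(y)=\sum_Ap_t(A)h_t(A,y)$. For all $k$, $A\in\mathcal P_k$ and $y$,
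$$0\le h_t(A,y)\le\epsilon_k,\qquad q_t(y)\ge a_t(y)/2,\qquad h_t(A,y)\le\beta_k\big(q_t(y)+1/T\big).$$

**Lemma 1.** *Under A1, for every adaptive opponent and every $\theta\in I$,*
$$\mathbb E\sum_t\Big(\sum_{A\ni\theta}h_t(A,y_t)-a_t(y_t)\Big)\le10\sqrt{T\mathcal E}+27\mathcal B.$$

The design borrows chaining [9], nested regularizers [10, 11], implicit exploration [12] and an optimistic bonus [2]. The term $-H$ replaces the log-barrier of [5, 6]. It behaves like a log-barrier on cells of large mass and like an entropy on cells of small mass, so its cost can be summed over all scales.

### 1.2 Lipschitz families

Let $L=\lceil\log_2T\rceil$, and cut $\Theta$ into $N_k=(\lceil\lambda\rceil2^k)^d$ equal cubes for $0\le k\le L$. Let $I$ consist of the centers of the finest cubes, and let $\mathcal P_k$ be the induced partitions. Restricting comparators to $I$ changes the regret by at most 1.

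For a cell $A$ with parent $A'$, put
$$h_t(A,y)=\min_{\theta\in A}g_\theta(y|x_t)-\min_{\theta\in A'}g_\theta(y|x_t),$$
omitting the second term at level 0. With $\epsilon_k=2^{1-k}$, we have for $A\in\mathcal P_k$ and $\theta\in I$
$$0\le h_t(A,y)\le\epsilon_k,\qquad \sum_{A\ni\theta}h_t(A,y)=g_\theta(y|x_t).\tag{1}$$
For $\gamma\in[0,1/2]$, take
$$q_t=(1-\gamma)a_t+\gamma/K,\qquad \xi=\gamma/K+1/T,\qquad\beta_k=\epsilon_k/\xi.\tag{2}$$
Then A1 holds.

**Theorem 1.** *For $K\ge2$ and $T\ge\lambda^{2d}$,*
$$c\big(\sqrt{dT\ln\lambda}+\rho_1\big)\le V^{\rm ad}\le C\big(\sqrt{dT\ln\lambda}+d\rho_1\big).$$
*The upper bound is attained by MBC. The term $c\sqrt{dT\ln\lambda}$ is a lower bound even with full information.*

The upper bound is proved in Appendix A. All lower bounds are proved in Appendix D.

*Remark 1.* The exponent has a simple interpretation. At resolution $\epsilon$ there are $(\lambda/\epsilon)^d$ distinguishable classifiers, and monitoring them costs about one mistake each. Finer differences are found by uniform exploration, at cost $\sqrt{\epsilon KT}$. The two costs balance at $(\lambda KT)^{d/(2d+1)}$.

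## 2 Oblivious opponents

**Theorem 2.** *For $K\ge2$ and $T\ge\lambda^{2d}$,*
$$c\big(\sqrt{dT\ln\lambda}+\rho^{\rm ob}\big)\le V^{\rm ob}\le Cd\ln^2T\,\big(\sqrt T+\rho^{\rm ob}\big).$$

The algorithm is given in Appendix B. It writes $\mathcal G$ as a mixture of families $\mathcal G^j$ with weights $2^{-j}$, where $\mathcal G^j$ magnifies the fine differences between classifiers by at most $2^j$. It draws $j$ once, before the game, and competes with $\mathcal G^j$. An adaptive opponent could infer $j$ and react to it, whereas an oblivious one cannot.

## 3 Smooth classifiers

**Definition 1.** *Let $s\ge1$ and $m=\lceil s\rceil-1$. A function $f:\Theta\to[0,1]$ is $(s,\lambda)$-smooth if it is $C^m$ and its partial derivatives of order $m$ are $(s-m)$-Hölder with constant $\lambda$.*

Let $V_s^{\rm ad}$ be the adaptive minimax regret when all maps $\theta\mapsto g_\theta(y|x)$ are $(s,\lambda)$-smooth.

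**Theorem 3.** *For $s>1$, $K\ge2$ and $T\ge\lambda^{4d/s}$,*
$$c\big(\sqrt{T\ln\lambda}+\rho_s\big)\le V_s^{\rm ad}\le C\big(\sqrt{T\ln\lambda}+\rho_s\big).$$

For fixed $d$, $\lambda$ and $s\ge1$, the full information rate $\sqrt T$ is therefore achievable **if and only if $s\ge d$ or $K=O(T^{s/(2d)})$**.

Piecewise constant advice cannot exploit higher smoothness, and polynomial corrections lose the positivity required in A1. Appendix C therefore takes a different, non-constructive route, through minimax duality and Thompson sampling [13, 14]. Its main step bounds the sensitivity [15] of the unknown parameter, uniformly along the whole sequence of posteriors.

## 4 Conclusion

Regularity in the parameter turns the multiplicative price $\sqrt K$ into an additive term. Against adaptive opponents we have determined this term up to constants for fixed $d$ and $s$. Against oblivious opponents we have determined it up to logarithms for Lipschitz families, and the case $s>1$ remains open. Our algorithms use grids of size exponential in $d$, so efficient implementations also remain to be found.

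## A Upper bound in Theorem 1

*Proof of Lemma 1.* Since $\psi_k'(0^+)=-\infty$, each $p_t$ has full support. Let $\Phi_t$ be the maximum in step 1. By first-order optimality, the objective at any $p$ equals $\Phi_t$ minus the Bregman divergence $D_\Psi(p,p_t)$. Hence
$$\Phi_{t+1}-\Phi_t\le\sum_Ap_t(A)v_t(A)+\sum_AS_t(A),$$
where, for $A\in\mathcal P_k$ and $z=p_t(A)$,
$$S_t(A)=\sup_{z'\ge0}\big[v_t(A)(z'-z)-D_{\psi_k}(z',z)\big].$$
By concavity, $0\le-\Psi\le\mathcal E/\eta+24\mathcal B$. Summing over $t$ gives
$$\sum_t\Big(\sum_{A\ni\theta}v_t(A)-\sum_Ap_t(A)v_t(A)\Big)\le\frac{\mathcal E}\eta+24\mathcal B+\sum_{t,A}S_t(A).\tag{3}$$

Fix $t$ and $A\in\mathcal P_k$, and condition on the past and on $(x_t,y_t)$. Write $h=h_t(A,y_t)$, $q=q_t(y_t)$, $r=h/(q+1/T)$, and $b=\min\{\epsilon_k,\omega_t(A)/T\}$. Then $v_t(A)=Z_tr+b$. By A1, $r\le\beta_k$ and $rz\le2$. It follows that $r\le\omega_t(A)$ and $v_t(A)\le2\omega_t(A)$.

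*Stability.* We have
$$z\psi_k''(z)=\epsilon_k/\eta+8\omega_t(A)\ge4v_t(A),$$
and $\psi_k''\ge\psi_k''(z)/4$ on $[z,2z]$. The supremum defining $S_t(A)$ is therefore attained in $[z,2z]$, and
$$S_t(A)\le\frac{2v_t(A)^2}{\psi_k''(z)}\le\frac{2\eta z\,v_t(A)^2}{\epsilon_k}.$$
Moreover, $\mathbb Ev_t(A)^2\le2qr^2+2b^2\le2\epsilon_kr+2\epsilon_k^2$. The sum of $zr$ over all cells is $a_t(y_t)/(q+1/T)\le2$. Thus $\mathbb E\sum_AS_t(A)\le2\eta(4+8)=24\eta$.

*Bias.* We have $h-qr=r/T\le\min\{h,\omega_t(A)/T\}\le b$. Hence $h\le\mathbb Ev_t(A)\le h+b$. Since $u/(1+u)\le H(u)$, the sum of $zb$ over all cells is at most $3\mathcal B/T$.

Taking expectations in (3) gives the bound $\mathcal E/\eta+24\eta T+27\mathcal B$, which proves the lemma. ∎

In the setting of Section 1.2, $\mathcal E\le4d\ln(2\lceil\lambda\rceil)$. To bound $\mathcal B$, put $R=(2\lceil\lambda\rceil/\xi)^{1/(d+1)}$ and $u_k=\lceil\lambda\rceil2^k/R$. Then $N_k=R^du_k^d$ and $\beta_k/N_k=u_k^{-(d+1)}$. Since $H(z)\le\min\{1,z\}(2+|\ln z|)$ and $u_{k+1}=2u_k$,
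$$\mathcal B\le R^d\sum_k\min\{u_k^d,u_k^{-1}\}\big(2+(d+1)|\ln u_k|\big)\le Cd(\lambda/\xi)^{d/(d+1)}.$$
By (1), (2) and Lemma 1, the regret is at most
$$C\sqrt{dT\ln\lambda}+\gamma T+Cd(\lambda/\xi)^{d/(d+1)}.$$

*Tuning.* We treat general $s$ for later use. The choice $\gamma=0$ gives $(\lambda/\xi)^{d/(d+s)}=(\lambda T)^{d/(d+s)}$. The choice $\gamma T=(\lambda KT)^{d/(2d+s)}$ gives $(\lambda/\xi)^{d/(d+s)}\le\gamma T$. If this $\gamma$ exceeds $1/2$, the trivial bound $T\le2\gamma T$ suffices. The better of the two choices proves the upper bound. ∎

## B Upper bound in Theorem 2

If $K>T/4$, then $\rho_1\le2\rho^{\rm ob}$ and Theorem 1 applies. Assume $K\le T/4$, and write $\rho=\rho^{\rm ob}\le T$.

Restrict comparators to a grid $I$ of $\lceil\lambda T\rceil^d\le T^{2d}$ points, at a cost of at most 1. Cutting $\Theta$ into $\lfloor\rho^{1/d}\rfloor^d$ equal cubes partitions $I$ into $N\le\rho$ cells. On each cell, $g_\theta(y|x)$ varies by at most $\epsilon=2\lambda\rho^{-1/d}$. Note that $\epsilon\sqrt{KT}=2\rho$.

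**The mixture.** Fix an input $x$ and a cell $A$. Put $u(y)=\min_{\theta\in A}g_\theta(y|x)$ and $\mu=1-\sum_yu(y)$. Choose a binary expansion $\mu=\sum_{j\ge1}2^{-j}\mu_j$. For $\theta\in A$, define the distributions
$$g_\theta^j(\cdot|x)=\begin{cases}(g_\theta(\cdot|x)-u)/\mu&\text{if }\mu_j=1,\\ u/(1-\mu)&\text{if }\mu_j=0.\end{cases}$$
Then $g_\theta=\sum_j2^{-j}g_\theta^j$. When $\mu_j=0$, all classifiers of the cell agree. When $\mu_j=1$, all their probabilities are at most $\delta_j=\min\{1,2^j\epsilon\}$.

For each $j$ we construct a learner whose regret against $\{g_\theta^j\}$ is at most
$$Cd\ln T\,\big(\sqrt T+\rho+\delta_j\sqrt{KT}\big).\tag{4}$$
Run learner $j$ with probability $2^{-j}$. The opponent's sequence is independent of $j$, so the regret against $\mathcal G$ is at most the average of these bounds. This proves the theorem, because $\sum_j2^{-j}\delta_j\le\epsilon\lceil\log_2T\rceil+1/T$.

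**When to explore.** Fix $j$ and write $\delta=\delta_j$. Let $\chi_t(A)$ be the digit $\mu_j$ of cell $A$ at input $x_t$. We choose an exploration intensity $\kappa_t\in[0,1]$ by a potential argument in the style of sleeping experts [16].

Maintain counters $D_0$ and $(D_A)_A$, initially zero, with respective increments
$$\kappa_t(Z_t-\delta)\qquad\text{and}\qquad(1-\kappa_t)\chi_t(A)(\delta-Z_t).$$
With $\alpha=\sqrt{2\ln(N+1)/T}$ and the current counters, set
$$W=\sum_A\chi_t(A)e^{\alpha D_A},\qquad\kappa_t=\frac W{W+e^{\alpha D_0}}.$$
Whatever $Z_t$ is, the increments lie in $[-1,1]$ and have mean zero under the weights $e^{\alpha D}$. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{\alpha^2/2}$ per round. So every counter ends at most at $B=\sqrt{2T\ln(N+1)}$.

**The learner.** Run MBC with two levels, the cells and the singletons. For $\theta\in A$, define
$$h_t(A,\cdot)=\begin{cases}g_\theta^j(\cdot|x_t)&\text{if }\chi_t(A)=0,\\(1-\kappa_t)a_t&\text{if }\chi_t(A)=1,\end{cases}\qquad h_t(\{\theta\},\cdot)=\kappa_t\chi_t(A)g_\theta^j(\cdot|x_t).$$
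The definition of $a_t$ in A1 is now a linear equation. Its solution is the mixture of the $g_\theta^j(\cdot|x_t)$ with weights proportional to $p_t(\theta)\big(1-(1-\kappa_t)\chi_t(A)\big)$. These weights are positive, because $\kappa_t>0$ whenever some $\chi_t(A)=1$.

Let $\gamma=\sqrt{K/T}\le1/2$ and $q_t=(1-\gamma\kappa_t)a_t+\gamma\kappa_t/K$. Then A1 holds with $\epsilon_0=\epsilon_1=1$, $\beta_0=T$ and $\beta_1=1+\delta\sqrt{KT}$. Here
$$\mathcal E\le4d\ln T,\qquad\mathcal B\le\rho(2+\ln T)+\beta_1\big(1+\ln(1+|I|)\big).$$
So the bound of Lemma 1 is at most (4).

Two differences remain, both evaluated at $(x_t,y_t)$. First, for $\theta\in A$,
$$g_\theta^j-h_t(A,\cdot)-h_t(\{\theta\},\cdot)=(1-\kappa_t)\chi_t(A)(g_\theta^j-a_t)\le(1-\kappa_t)\chi_t(A)(\delta-q_t)+\gamma/K.$$
The counter $D_A$ bounds its expected sum by $B+\sqrt T$. Second, $a_t-q_t\le2\gamma\kappa_tq_t$. The counter $D_0$ bounds its expected sum by $2\gamma(\delta T+B)\le2\delta\sqrt{KT}+B$. This proves (4). ∎

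## C Upper bound in Theorem 3

Let $\mathcal F$ be the set of $(s,\lambda)$-smooth functions. By Taylor's theorem, on a cube of side $r$ each $f\in\mathcal F$ is within $C_1\lambda r^s$ of a polynomial of degree at most $m$, where $C_1\ge1$. These polynomials form a space of dimension $M=\binom{m+d}d$.

### C.1 Two lemmas on smooth functions

The first lemma bounds a variant of the eluder dimension [17]; see [18, 19] for earlier bounds on smooth classes. Its first step is the basis exchange argument of [20]. Its second step removes the logarithm that the first step alone would leave.

**Lemma 2.** *Let $0<\epsilon\le1$. Suppose $f_1,\dots,f_\ell\in\mathcal F$ and $\theta_1,\dots,\theta_\ell\in\Theta$ satisfy $f_i(\theta_i)>(4M+1)\epsilon$, and $f_i(\theta_{i'})\le\epsilon$ whenever $i<i'$. Then $\ell\le C(\lambda/\epsilon)^{d/s}$.*

*Proof.* Let $r$ be the largest power of $1/2$ with $C_1\lambda r^s\le\epsilon$. Cut $\Theta$ into $N=r^{-d}\le C(\lambda/\epsilon)^{d/s}$ cells of side $r$. Let $A_i$ be the cell of $\theta_i$, and let $P_i$ be a polynomial within $\epsilon$ of $f_i$ on $A_i$. Say that $i$ has *type* $j\ge0$ if
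$$4^{sj}\epsilon\le\sup_{A_i}f_i<4^{s(j+1)}\epsilon.$$

*Step 1: a cell carries at most $2sM(j+1)$ indices of type $j$.* Among the polynomials bounded by $2\epsilon$ on the cell, take a basis of maximal absolute determinant. Process the indices in increasing order, inserting each $P_i$ into the basis as follows.

At index $i$, every current basis element is at most $2\epsilon$ in absolute value at $\theta_i$, while $P_i(\theta_i)>4M\epsilon$. So some coordinate of $P_i$ exceeds 2 in absolute value. Replace the corresponding basis element by $P_i$, which more than doubles the absolute determinant.

All the polynomials used are bounded by $2\epsilon\cdot4^{s(j+1)}$ on the cell. The determinant can thus grow by a total factor of at most $4^{sM(j+1)}$, and the claim follows.

*Step 2: at most $C2^{-j/m}N$ cells carry an index of type $j$.* We may assume that $j\ge1$ and that this type occurs. Then $4^{sj}\epsilon\le1$ and $r^s\le\epsilon$, so dyadic cubes $Q$ of side $2^jr$ tile $\Theta$.

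In such a cube, take the first index $i$ of type $j$, and a polynomial $P$ within $2^{sj}\epsilon$ of $f_i$ on $Q$. Its supremum norm on $Q$ satisfies $\|P\|\ge4^{sj}\epsilon/2$. At every later point $\theta_{i'}\in Q$,
$$|P(\theta_{i'})|\le(1+2^{sj})\epsilon\le4\cdot2^{-sj}\|P\|.$$
By equivalence of norms and scaling, $P$ is $C\|P\|/(2^jr)$-Lipschitz on $Q$. Hence $|P|\le C2^{-j}\|P\|$ on every cell of $Q$ that carries a later index.

The Remez inequality of Brudnyi and Ganzburg [21] states that $\sup_Q|P|\le(4d|Q|/|E|)^m\sup_E|P|$ for every convex body $Q$, every $E\subset Q$ of positive volume $|E|$, and every polynomial $P$ of degree at most $m$. These cells therefore fill at most a fraction $C2^{-j/m}$ of $Q$. The cell $A_i$ adds a fraction $2^{-jd}$, and the claim follows.

Together, the two steps give $\ell\le CN\sum_j(j+1)2^{-j/m}\le CN$. ∎

**Lemma 3.** *On a finite probability space, let $\pi_0,\pi_1,\dots$ be the conditional laws of a random point $\theta^*\in\Theta$ along a finite filtration. For $\xi>0$, put*
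$$\sigma_\xi=\max_n\sup_{f\in\mathcal F}\frac{f(\theta^*)}{\pi_nf+\xi},$$
*where $\pi f$ is the mean of $f$ under $\pi$. Then, for every $z>0$,*
$$\mathbb P(\sigma_\xi>z)\le C(\lambda/\xi)^{d/s}z^{-1-d/s}.$$
*In particular, $\|\sigma_\xi\|_{1+d/(2s)}\le C(\lambda/\xi)^{d/(d+s)}$.*

*Proof.* Since $\sigma_\xi\le1/\xi$, assume $z\xi<1$. Let $\epsilon=z\xi/(4M+1)$. Call $f\in\mathcal F$ *admissible* at time $n$ if $\pi_nf\le\xi$.

Start with $S=\Theta$. At each time, as long as some admissible $f$ exceeds $z\xi$ somewhere on $S$, select one and replace $S$ by $S\cap\{f\le\epsilon\}$. By Lemma 2, there are at most $C(\lambda/\epsilon)^{d/s}$ selections in total.

The $i$-th selection, if it occurs, is made at a stopping time. By Markov's inequality at that time, it removes $\theta^*$ with probability at most $\xi/\epsilon$. So $\theta^*$ is ever removed with probability at most $Cz^{-1}(\lambda/(z\xi))^{d/s}$.

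If $\theta^*$ is never removed, every admissible function is at most $z\xi$ at $\theta^*$. For any $f\in\mathcal F$, the function $\xi f/(\pi_nf+\xi)$ is admissible at time $n$. Hence $\sigma_\xi\le z$. The moment bound follows by integrating the tail. ∎

### C.2 The Bayesian game

Every $f\in\mathcal F$ is $C\lambda$-Lipschitz. Indeed, its Taylor polynomial at any point is bounded by $C\lambda$ on $\Theta$, and hence so is the gradient of that polynomial. Use the grid $I$ and the decomposition (1), with $C\lambda$ in place of $\lambda$. Then $\mathcal E\le C\ln\lambda$ and $\ln|I|\le C\ln T$.

Replace each input by one of finitely many representatives, so that $g_\theta(y|x)$ changes by at most $1/T$ for all $\theta\in I$ and $y$. These reductions cost $O(1)$ and make the game finite. A pure strategy of the opposing player is a comparator $\theta^*\in I$ together with a deterministic adaptive opponent. By von Neumann's theorem, it suffices to bound the expected regret under an arbitrary known prior on these pairs.

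Let $\pi_0,\dots,\pi_{2T}$ be the laws of $\theta^*$ as the learner successively observes $x_1,(\hat y_1,Z_1),x_2,\dots$. Let $p_t=\pi_{2t-1}$. Predict as in (2), using this $p_t$.

Let $\tilde p_t$ be the law of $\theta^*$ given the observations defining $p_t$ and also $y_t$. On $\{Z_t=1\}$ the label is revealed, so $\pi_{2t}=\tilde p_t$. Write
$$f_t(\theta)=g_\theta(y_t|x_t),\qquad a_t=p_tf_t,\qquad b_t=\tilde p_tf_t,\qquad q_t=(1-\gamma)a_t+\gamma/K.$$
The regret is at most $\gamma T+\mathbb E\sum_t(b_t-a_t)$. Rounds with $b_t\le T^{-1/2}$ contribute at most $\sqrt T$. We divide the others into two groups.

**Rounds with $b_t\le32a_t$.** Let $\Delta_t=\sum_k\epsilon_k\mathrm{KL}_k(\tilde p_t\|p_t)$, where $\mathrm{KL}_k$ compares the laws induced on $\mathcal P_k$. By (1) and Cauchy–Schwarz,
$$(b_t-a_t)^2\le2(a_t+b_t)\sum_Ah_t(A,y_t)\Big(\sqrt{\tilde p_t(A)}-\sqrt{p_t(A)}\Big)^2\le132\,q_t\Delta_t.$$
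The last step bounds the squared Hellinger distance by KL, and uses $a_t\le2q_t$. The chain rule for information gives $\mathbb E\sum_tq_t\Delta_t=\mathbb E\sum_tZ_t\Delta_t\le\mathcal E$. These rounds therefore contribute at most $\sqrt{132T\mathcal E}$.

**Rounds with $b_t>\max\{32a_t,T^{-1/2}\}$.** We charge these rounds to large jumps of the posterior. Define
$$\Lambda_n=\frac{\pi_n(\theta^*)}{\pi_{n-1}(\theta^*)},\qquad J=\sum_n\mathbb I_{\{\Lambda_n\ge16\}}\ln\Lambda_n.$$
By Bayes' rule, $1/\Lambda_n$ has mean at most 1 given $\theta^*$ and the first $n-1$ observations.

Let $\phi(u)=u^{-1/2}$ for $u<16$, and $\phi(u)=u^{-1/4}$ otherwise. Since $\phi(u)\le(1+1/u)/2$, the product $\prod_n\phi(\Lambda_n)$ has mean at most 1 given $\theta^*$. This product is at least $e^{J/4}\pi_0(\theta^*)^{1/2}$. Thus $\mathbb Ee^{J/4}\le\sqrt{|I|}$, and $\|J\|_r=O(\ln T)$ for every fixed $r$.

Let $E_t$ be the event that round $t$ is in this group, and put
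$$E_t'=E_t\cap\Big\{\frac{\tilde p_t(\theta^*)}{p_t(\theta^*)}\ge\frac{b_t}{2a_t}\Big\}.$$
The points where $\tilde p_t/p_t<b_t/(2a_t)$ contribute at most $b_t/2$ to $\tilde p_tf_t$. Since also $q_t+1/T\ge(a_t+\xi)/2$,
$$\mathbb E[b_t\mathbb I_{E_t}]\le2\,\mathbb E[f_t(\theta^*)\mathbb I_{E_t'}]\le4\,\mathbb E\Big[\Big(Z_t+\frac1T\Big)\frac{f_t(\theta^*)}{a_t+\xi}\mathbb I_{E_t'}\Big].$$
The terms with $1/T$ sum to at most $4\mathbb E\sigma_\xi$.

On $E_t'\cap\{Z_t=1\}$ we have $\Lambda_{2t}\ge b_t/(2a_t)>16$. Put $\nu=s/(8d)$ and $\xi'=T^{-1/2-\nu}/2$. There are two cases.

- If $a_t<\xi'$, then $\Lambda_{2t}>T^\nu$. There are at most $J/(\nu\ln T)$ such rounds, and in each of them $f_t(\theta^*)/(a_t+\xi)\le\sigma_\xi$.
- If $a_t\ge\xi'$, then $f_t(\theta^*)/(a_t+\xi)\le2\sigma_{\xi'}$. There are at most $J$ such rounds.

By Hölder's inequality and Lemma 3, the group contributes at most
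$$C(\lambda/\xi)^{d/(d+s)}+C(\lambda/\xi')^{d/(d+s)}\ln T.$$
The assumption on $T$ gives $\lambda/\xi'\le2T^{1/2+3s/(8d)}$. The second term is then $O(\sqrt T)$, because $(d/2+3s/8)/(d+s)<1/2$.

The regret is thus at most $C\big(\sqrt{T\ln\lambda}+\gamma T+(\lambda/\xi)^{d/(d+s)}\big)$. The tuning in Appendix A completes the proof. ∎

## D Lower bounds

Fix $s\ge1$. For every $N$ there are bumps $\varphi_1,\dots,\varphi_N:\Theta\to[0,1]$ with the following properties:

- each attains the value 1, and all vanish at the origin;
- at most one is nonzero at any point;
- the sum of any subfamily is $(s,C_0N^{s/d})$-smooth, where $C_0\ge1$.

To obtain them, rescale a fixed bump into $N$ cubes of side $1/\lceil N^{1/d}\rceil$. For $s=1$, pyramids give $C_0=4$.

### D.1 The full information term

Take $N=\lceil\lambda^{d/s}\rceil$, so that $2\le N\le T$. Use inputs $x\in\{\pm1\}^N$ and two labels $y=\pm1$. The family
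$$g_\theta(y|x)=\frac12+c_0\,y\sum_ix_i\varphi_i(\theta),\qquad c_0=\frac{2^{-s/d}}{2C_0},$$
is $(s,\lambda)$-smooth.

With independent uniform inputs and labels, every learner earns $T/2$ on average. The best peak earns $T/2$ plus $c_0$ times the maximum of $N$ independent simple random walks of length $T$. For $2\le N\le T$, this maximum has mean at least $c\sqrt{T\ln N}$ (see e.g. [22]). So some fixed sequence forces regret $c\sqrt{dT\ln\lambda}$.

### D.2 The bandit term

We adapt the hidden label construction of [5]. A new difficulty is that a learner who finds the hidden label can earn much more than the comparator. The two kinds of opponent prevent this in different ways, which accounts for the two exponents.

**Lemma 4.** *Let $k\ge4$ and $n,w\ge1$ be integers, with $N=nk$ and $w\ge C_0N^{s/d}/\lambda$. The minimax regret for $(s,\lambda)$-smooth families is at least*
$$\min\Big\{\frac N{32},\ \frac T{6wn}-1\Big\}$$
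*against adaptive opponents if $K\ge k+1$, and against oblivious opponents if $K\ge(k+1)w$.*

*Proof.* Let $v=1$ in the adaptive case and $v=w$ in the oblivious case. Take disjoint blocks $B_0,\dots,B_k$ of $v$ labels each, and $n$ inputs. Index the bumps by pairs $(x,j)$ with $1\le j\le k$.

On input $x$, the classifier $g_\theta$ gives mass $(v/w)\varphi_{x,j}(\theta)$ to $B_j$ and the remaining mass to $B_0$, uniformly within blocks. This family is $(s,\lambda)$-smooth.

Inputs are independent and uniform. The null label $y_t^0$ lies in $B_0$ with probability $1/3$ and in each other block with probability $2/(3k)$, uniformly within blocks. Let $U$ be the expected number of predictions in $B_1\cup\dots\cup B_k$ under the null. The regret against the origin is at least $U/(6v)$. We may therefore assume $U\le6vN/32$.

For a pair $(x,j)$, let $y_t^1$ be uniform on $B_j$ if $x_t=x$ and $y_t^0\notin B_0$. Otherwise let $y_t^1=y_t^0$. Let $\tau$ be the first round of the null run in which the two labels would give different feedback.

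This can happen only if $x_t=x$ and $\hat y_t\in B_i$ for some $i\ge1$. Its conditional probability is then at most $\frac2{3kv}+\frac2{3v}\mathbb I_{\{i=j\}}$. Averaging over the $N$ pairs, we find one with
$$\mathbb P(\tau\le T)\le\frac{4U}{3vN}\le\frac14.$$
Fix this pair, and take a peak of $\varphi_{x,j}$ as comparator.

*Adaptive case.* The opponent uses $y_t^1$ for $t\le\tau$ and $y_t^0$ afterwards. Except at time $\tau$, the learner's reward is its reward under the null. Its expected total is thus at most $T/3+1$.

The comparator earns $1/3$ on inputs other than $x$. On input $x$ it earns $(1+1/w)/3$ when $t\le\tau$, and at least $(1-1/w)/3$ afterwards. Its expected total is at least $T/3+T/(6wn)$.

*Oblivious case.* The opponent always uses $y_t^1$. The comparator earns $T/(3w)+T/(3wn)$ in expectation.

Before $\tau$, the learner's reward is $\mathbb I_{\{\hat y_t=y_t^0\}}$, a variable with conditional mean at most $1/(3w)$. After $\tau$, its conditional expected reward is at most $(1+\mathbb I_{\{x_t=x\}})/(3w)$. Its expected total is therefore at most
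$$\frac T{3w}+1+\mathbb P(\tau\le T)\frac T{3wn}.$$

In both cases the regret is at least $T/(6wn)-1$. ∎

**Choice of parameters.** Let $\rho=\rho_s$ in the adaptive case. Let $\rho=\rho^{\rm ob}$ and $s=1$ in the oblivious case. By D.1, we may assume $\rho\ge10C_0\sqrt T$.

Since $T\ge\lambda^{2d/s}$, we have $\rho^{s/d}\ge\lambda$. Hence
$$w=\lceil C_0\rho^{s/d}/\lambda\rceil\le2C_0\rho^{s/d}/\lambda.$$
The definition of $\rho$ gives $w\rho\le2C_0T$ in both cases. It also gives $w\rho^2\le2C_0KT$ in the adaptive case, and $w^2\rho^2\le4C_0^2KT$ in the oblivious case.

Put $K'=K$ and $K'=\lfloor K/w\rfloor$ respectively. In both cases $K'\ge25$ and $w\rho^2\le8C_0^2K'T$. Take $k=\min\{K'-1,\lfloor\rho\rfloor\}$ and $n=\lfloor\rho/k\rfloor$. Then $k\ge4$, $\rho/2\le nk\le\rho$, and
$$\frac T{wn}\ge\frac12\min\Big\{\frac{K'T}{w\rho},\frac Tw\Big\}\ge\frac\rho{16C_0^2}.$$
Lemma 4 gives regret at least $c\rho-1$. Together with D.1, this proves the lower bounds of Theorems 1, 2 and 3. ∎
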